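# An Asymptotically Sharp Bias-Variance Trade-off for Disturbance Observers in Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter-based disturbance observer (KF-DOB) recovers faster from a disturbance step only at the price of a larger steady-state variance. This paper determines the limit of that trade-off over all causal observers, linear or not, for time-invariant linear Gaussian plants under standard detectability and stabilizability conditions. The steps may have any number, size and spacing. Suppose that the long-run variance may exceed the ideal Kalman value by $\varepsilon$. If the plant admits a stable unbiased input estimator, the least possible transient squared error per step is $(\gamma^*+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$, with $\gamma^*$ given by a formula in the nominal filter matrices. Otherwise no finite cost per step is possible. A resetting KF-DOB attains the limit. We also prove that the trade-off in KF-DOB itself is monotone as the added disturbance covariance is scaled up, without the symmetry assumption used in earlier work.

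## 1 Introduction

Robots, vehicles and electric drives are subject to loads that drift slowly and occasionally jump. An observer of such loads should be quiet between the jumps and should recover quickly after each one.

Two linear designs are standard for noisy measurements. Simultaneous input and state estimation (SISE) is unbiased for every disturbance but noisy (Kitanidis, 1987; Darouach and Zasadzinski, 1997; Gillijns and De Moor, 2007). KF-DOB models the disturbance as a random walk, which makes it smoother but biased after a step. Bitmead et al. (2019) obtained SISE as a limit of Kalman filters, and Abooshahab et al. (2020) related its stability to the plant zeros.

Li et al. (2024) formalized the conflict in their Theorem 3. It states that adding no extra disturbance covariance gives KF-DOB the smallest variance and the slowest bias decay, while an infinite addition gives the fastest decay at a larger variance. That theorem is qualitative. It assumes a matrix symmetry, and it assumes that the filter settles between steps. It does not cover their two nonlinear remedies, which use multi-kernel correntropy (MKCKF-DOB) and interacting multiple models (IMMKF-DOB). A sequel treats the extended Kalman filter (arXiv:2510.15533).

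Limits for arbitrary estimators are known in models without plant dynamics. Low (1995) and Derumigny and Schmidt-Hieber (2023) proved bias-variance inequalities. The price $2\log(1/\varepsilon)$ of having risk $\varepsilon$ at one point goes back to Bickel (1983) and Brown and Low (1996). In universal coding, Merhav (1993) showed that each change costs one logarithmic term for its location and another for the new parameter. The closest tracking result is by Gafni et al. (2026). For predicting a bounded scalar mean with $s$ changes in $T$ samples, they obtained a regret upper bound of order $(s+1)\log T$ and a lower bound of order $(s+1)\log(T/(s+1))$.

This paper finds the sharp constant for multivariable dynamic plants. Its contributions are the following.

- **Theorem 1** proves a monotone trade-off in KF-DOB without the symmetry assumption.
- **Theorem 3**, the main result, gives the asymptotically exact trade-off over all causal observers and all step sequences, and identifies the plants for which it is finite. **Corollary 1** gives the sharp minimax tracking error.
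- **Algorithm 1** attains the limit, as shown in **Theorem 4**.

Section 2 sets up the problem. Section 3 states the trade-off and Section 4 constructs the observer. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. For a sequence $x$ and a set of times $I$, $\|x\|_I^2=\sum_{k\in I}|x_k|^2$. The number of nonzero terms of a sequence $u$ is $\|u\|_0$. The pseudoinverse is denoted by $\dagger$, and $L=\log(1/\varepsilon)$.

## 2 Preliminaries

### 2.1 The Nominal Kalman Filter

Consider
$$
d_k=d_{k-1}+u_k+w_{d,k},\qquad x_k=Fx_{k-1}+Gd_k+w_k,\qquad y_k=Hx_k+v_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $d_k\in\mathbb R^p$. The noises are independent, white and centered Gaussian, with covariances $Q_d\succeq0$, $Q_x\succeq0$ and $R\succ0$. The sequence $u$ is deterministic and unknown. A *step* is a time at which $u_k\ne0$.

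Our $d_k$ is the $d_{k-1}$ of Li et al. (2024). The case $Q_d\succ0$ is the random-walk model of KF-DOB, and $Q_d=0$ gives a piecewise constant level. A white disturbance component can be absorbed into $w_k$.

Put
$$
\mathbf x_k=\begin{bmatrix}d_k\\x_k\end{bmatrix},\quad
\Phi=\begin{bmatrix}I&0\\G&F\end{bmatrix},\quad
\Gamma=\begin{bmatrix}I\\G\end{bmatrix},\quad
\mathbf H=[\,0\ \ H\,],\quad
\mathbf Q=\Gamma Q_d\Gamma^T+\operatorname{diag}(0,Q_x).
$$
The quantity to be estimated is $C\mathbf x_k$, where $C=[\,I\ \ 0\,]$ or $C=I$.

**Assumption 1.** $(\Phi,\mathbf H)$ is detectable and $(F,Q_x^{1/2})$ is stabilizable.

By detectability, the Riccati equation
$$
P=\Phi(I-K\mathbf H)P\Phi^T+\mathbf Q,\qquad K=P\mathbf H^T\tilde R^{-1},\qquad \tilde R=\mathbf HP\mathbf H^T+R
$$
has a unique solution $P\succeq0$ for which $\Psi=\Phi(I-K\mathbf H)$ has spectral radius at most one (de Souza et al., 1986). Let $P^+=(I-K\mathbf H)P$. We start in steady state, with $\mathbf x_0\sim\mathcal N(0,P^+)$ independent of the noises. An unknown initial level is a step at time 1.

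The *nominal filter* is the Kalman filter for $u=0$, and its estimate is $\hat{\mathbf x}_{k|k}$. Write $\bar H=\tilde R^{-1/2}\mathbf H$ and $\bar C=C(I-K\mathbf H)$. By linearity, its mean prediction error $\mu_k$ and its normalized innovation $\nu_k$ satisfy
$$
\mu_k=\Psi\mu_{k-1}+\Gamma u_k,\quad \mu_0=0,\qquad \nu_k=\bar H\mu_k+Z_k, \tag{2}
$$
where the $Z_k$ are independent $\mathcal N(0,I)$ vectors.

**Lemma 1.** *Under Assumption 1, $\Psi^t$ converges geometrically to a projector $\Psi^\infty$ onto $\mathcal E=\ker(\Psi-I)$. The pair $(\Psi,\Gamma)$ is stabilizable, $\Psi^\infty\Gamma$ maps onto $\mathcal E$, and $\bar H$ is injective on $\mathcal E$. If $Q_d\succ0$, then $\mathcal E=\{0\}$.*

See Appendix 7.1 for the proof. Let the columns of $U$ be a basis of $\mathcal E$ such that $\bar HU$ has orthonormal columns. Terms containing $U$ are zero when $\mathcal E=\{0\}$.

### 2.2 Unbiased Input Estimation

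The usual conditions for a stable SISE are as follows.

**Assumption 2.** $\operatorname{rank}HG=p$, and $\begin{bmatrix}F-\lambda I&G\\H&0\end{bmatrix}$ has full column rank for all $|\lambda|\ge1$.

**Lemma 2.** *Under Assumptions 1 and 2, there is a matrix $\Lambda$ such that $\Lambda\bar H\Gamma=\Gamma$ and $A=(I-\Lambda\bar H)\Psi$ is Schur stable. Hence, for every $u$,*
$$
\mu_k=A\mu_{k-1}+\Lambda\bar H\mu_k. \tag{3}
$$

This is the classical unknown-input construction. Appendix 7.2 gives a short proof.

### 2.3 Problem Description

An *observer* is a sequence of measurable functions $\hat z_k$ of $y_1,\dots,y_k$ that are square integrable when $u=0$. Equivalently,
$$
\hat z_k=C\hat{\mathbf x}_{k|k}+f_k(\nu_1,\dots,\nu_k).
$$
The error of the nominal filter is independent of $\nu_1,\dots,\nu_k$. The cumulative excess error is therefore
$$
\mathcal R_T(u):=\sum_{k=1}^T\Big(E_u|C\mathbf x_k-\hat z_k|^2-\operatorname{tr}CP^+C^T\Big)=\sum_{k=1}^TE_u|\bar C\mu_k-f_k|^2. \tag{4}
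$$
Randomized observers may also be used, since averaging over the randomization does not increase (4).

An observer *achieves* $(\varepsilon,B)$ if
$$
\mathcal R_T(u)\le\varepsilon T+B\,(\|u\|_0+1)\qquad\text{for all }T\text{ and all }u=(u_1,\dots,u_T). \tag{5}
$$
Here $\varepsilon$ bounds the long-run excess variance. The number $B$ bounds the transient cost of each step, including both squared bias and temporary variance. The start counts as one step.

Let $B^*(\varepsilon)$ be the infimum of the achievable $B\ge0$, with $\inf\emptyset=\infty$. The problem is to determine $B^*(\varepsilon)$.

## 3 Bias-Variance Trade-off

### 3.1 Trade-off in KF-DOB

Let $\Delta\succeq0$ satisfy $Q_d+\Delta\succ0$. KF-DOB$(\Delta)$ is the steady-state Kalman filter designed for the disturbance covariance $Q_d+\Delta$. Let $V(\Delta)$ be its steady-state excess variance. After a single step $a$, its squared bias sums to a quadratic form $a^T\mathcal B(\Delta)a$.

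**Theorem 1.** *Let Assumption 1 hold.*

*(i) Suppose that an observer has $\limsup_T\mathcal R_T(0)/T\le V$, and that its squared bias after any single step $a\in\mathbb R^p$, at any time, sums to at most $a^T\mathcal Ba$. Then, for every $\Delta$ as above,*
$$
V+\operatorname{tr}\Delta\mathcal B\ \ge\ V(\Delta)+\operatorname{tr}\Delta\mathcal B(\Delta).
$$

*(ii) For $\Sigma\succ0$, the variance $V(\lambda\Sigma)$ is nondecreasing and the bias $\operatorname{tr}\Sigma\mathcal B(\lambda\Sigma)$ is nonincreasing in $\lambda>0$. The value $\lambda=0$ is included if $Q_d\succ0$.*

Appendix 7.3 proves this by combining the criterion of Benedict and Bordner (1962) with a Cramér–Rao argument.

**Remark 1.** Li et al. (2024) assume that $I+P\mathbf H^TR^{-1}\mathbf H$ is symmetric. The first block column of $P\mathbf H^TR^{-1}\mathbf H$ vanishes, so symmetry forces $P^{dx}H^T=0$, which means a zero disturbance gain. Removing the assumption is therefore necessary to cover a filter that updates its disturbance estimate.

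The bias of a linear observer is proportional to the step. A linear observer can thus satisfy (5) only if it is exactly unbiased, as SISE is. We turn to arbitrary observers.

### 3.2 Trade-off for All Observers

With $\mu$ given by (2), define
$$
\kappa_s=\sup_{t\ge1}\ \sup_{\substack{u=(u_1,\dots,u_t)\\1\le\|u\|_0\le s}}\frac{\sum_{k\le t}|\bar C\mu_k|^2}{\sum_{k\le t}|\bar H\mu_k|^2},\qquad
\rho=\|\bar CU\|_F^2,\qquad
\gamma^*=\max_{s\ge1}\frac{2\kappa_s+\rho}{s}. \tag{6}
$$
The number $\kappa_s$ is the largest squared bias that $s$ steps can cause per unit of energy left in the innovations. The number $\rho$ measures the cost of relearning the part of the disturbance that does not drift. It vanishes if $Q_d\succ0$.

Under Assumptions 1 and 2, the denominators in (6) are positive, and (3) shows that $\sup_s\kappa_s<\infty$. So the maximum exists.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $s\ge1$ and $\eta>0$. For all sufficiently large $T_0$, every $n_b\ge1$ and every observer,*
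$$
\sup_{\|u\|_0\le n_bs}\mathcal R_{2n_bT_0}(u)\ \ge\ n_b\,(2\kappa_s+\rho-\eta)\log T_0 .
$$

See Appendix 7.4 for the proof. Section 4 matches this bound, which gives the main result.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If Assumption 2 holds, then*
$$
\lim_{\varepsilon\to0}\frac{B^*(\varepsilon)}{\log(1/\varepsilon)}=\gamma^*.
$$

*(ii) If Assumption 2 fails, then $B^*(\varepsilon)=\infty$ for every $\varepsilon>0$.*

**Corollary 1.** *Under Assumptions 1 and 2, as $s\to\infty$ and $T/s\to\infty$,*
$$
\inf_{\text{observers}}\ \sup_{\|u\|_0\le s}\mathcal R_T(u)=(\gamma^*+o(1))\,s\log(T/s).
$$

Both statements are proved in Appendix 7.5.

**Remark 2.** The lower bounds apply to MKCKF-DOB and IMMKF-DOB under every tuning. The maximum in (6) need not occur at $s=1$, as Section 5.2 shows. A burst of steps can then cost more per step than isolated steps, an effect that is excluded when the filter is assumed to settle between steps.

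## 4 Remedy

The resetting KF-DOB (RKF-DOB) runs a smooth estimate of $\mu_k$ next to an unbiased one. It copies the second into the first when a test detects a change. The test is a variant of the generalized likelihood ratio test of Willsky and Jones (1976). The two branches use independent noisy copies of the innovations, a device from post-selection inference (Rasines and Young, 2023).

Fix $\eta\in(0,1)$. Choose $\alpha\in(0,1)$ larger than the spectral radii of $A$ and $\Psi-\Psi^\infty$, and an integer $g_0$ with $\alpha^{g_0}\le\eta$. Define
$$
D_1=0,\quad g_s=\lceil(D_s+g_0)/\eta^2\rceil,\quad D_{s+1}=D_s+g_s,\quad q=\lceil1/\eta\rceil,\quad \ell=D_q+g_0 .
$$
These numbers do not depend on $\varepsilon$. Also set
$$
M=U(\bar HU)^T,\qquad N_0=\lceil\sqrt L\rceil,\qquad W=\lceil L^2/\varepsilon\rceil,\qquad \tau=2(1+\eta)^6L .
$$
For the residuals $r_i$ and counters $N_i$ generated below, the test statistic is
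$$
\mathcal T_{j,k}(r)^2=\sum_{i=j}^{\min(k,\,j+\ell-1)}|r_i|^2+\frac{\big|\sum_{i=j+\ell}^kr_i/N_{i-1}\big|^2}{\sum_{i=j+\ell}^kN_{i-1}^{-2}}. \tag{7}
$$
The second term is omitted if $k<j+\ell$. The first term detects a burst, and the second detects the offset that the burst leaves behind.

**Algorithm 1 (RKF-DOB).** Set $\check\mu_0=0$ and perform a reset at time 0. For $k\ge1$:

1. *Splitting.* Compute $\nu_k$ with the nominal filter. Draw $\xi_k\sim\mathcal N(0,I)$, and set $\nu_k'=\nu_k+\sqrt\eta\,\xi_k$ and $\nu_k''=\nu_k-\xi_k/\sqrt\eta$.
2. *Unbiased branch.* Set $\check\mu_k=A\check\mu_{k-1}+\Lambda\nu_k''$.
3. *Smooth branch.* Set $r_k=\nu_k'-\bar H\Psi\hat\mu_{k-1}$, $N_k=N_{k-1}+1$ and $\hat\mu_k=\Psi\hat\mu_{k-1}+Mr_k/N_k$.
4. *Reset.* Reset if $\mathcal T_{j,k}(r)^2>\tau$ for some $j\le k$ later than the last reset, or if $W$ samples have passed since that reset. A reset sets $N_k=N_0$ and $\hat\mu_k=\check\mu_k+U\omega$, with a fresh $\omega\sim\mathcal N(0,(1+\eta)I/N_0)$.
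5. *Output.* Set $\hat z_k=C\hat{\mathbf x}_{k|k}+\bar C\hat\mu_k$.

**Theorem 4.** *Under Assumptions 1 and 2, there is a constant $c$, independent of $\eta$ and $\varepsilon$, with the following property. For each $\eta\in(0,1)$ and all sufficiently small $\varepsilon$, Algorithm 1 achieves $(\varepsilon,(\gamma^*+c\eta)L)$.*

See Appendix 7.6 for the proof. The parameters are chosen for the asymptotic analysis and are not tuned for moderate $\varepsilon$.

## 5 Examples

Both examples use $C=[\,I\ \ 0\,]$ and $Q_x=0$.

### 5.1 Directly Measured Disturbance

Let $y_k=d_k+v_k$ and $Q_d=0$. A KF-DOB with gain $K_d$ has variance $RK_d/(2-K_d)$, and its squared bias after a step $a$ sums to $a^2(1-K_d)^2/(K_d(2-K_d))$. At variance $\varepsilon<R$, the step therefore costs
$$
\frac{a^2(R-\varepsilon)^2}{4R\,\varepsilon}.
$$
In (6), $\kappa_s=\rho=R$. The optimal cost is thus $(3R+o(1))\log(1/\varepsilon)$, uniformly in $a$.

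Corollary 1 gives the minimax error $(3+o(1))R\,s\log(T/s)$. This is the sharp constant for the Gaussian filtering version of the problem of Gafni et al. (2026), with unbounded levels. Their algorithm also handles sub-Gaussian noise and needs no knowledge of $T/s$, which we do not claim.

### 5.2 A Plant Where Bursts Are Worst

Let $y_k=d_k+\beta d_{k-1}+v_k$, with $\beta\ge0$, $R=1$ and $Q_d=0$. Then $K=0$, $\bar C\mu_k=d_k$ and $\bar H\mu_k=d_k+\beta d_{k-1}$. Hence $\kappa_1=1$ and $\rho=(1+\beta)^{-2}$.

For $\beta=0.9$, the term $s=1$ in (6) is below $2.28$. The two-step pattern $(d_1,d_2)=(1,-1.5)$ gives $\kappa_2\ge3.25/1.36$, so $\gamma^*>2.52$.

The pattern $d_k=(-1)^kk$ for $k\le s$ gives $\liminf_{\beta\uparrow1}\kappa_s\ge s^2/3$. Thus $\gamma^*\to\infty$ as $\beta\uparrow1$, although the term $s=1$ never exceeds 3. For $\beta\ge1$, Theorem 3(ii) applies.

## 6 Conclusion

For the time-invariant linear Gaussian plants of Assumption 1, a finite transient cost per step is possible exactly when the conditions for a stable SISE hold. In that case an excess variance $\varepsilon$ costs $(\gamma^*+o(1))\log(1/\varepsilon)$ per step, and a resetting KF-DOB attains this value. The second-order term remains open, as does the question of whether MKCKF-DOB or IMMKF-DOB can be tuned to attain $\gamma^*$.

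## 7 Appendix

### 7.1 Proof of Lemma 1

The Riccati equation can be written as
$$
P=\Psi P\Psi^T+\Omega,\qquad \Omega=\Phi KRK^T\Phi^T+\mathbf Q .
$$
If a row vector $v=(v_d,v_x)$ has $v\Omega=0$, then $v\Psi=v\Phi$, $v_xQ_x=0$ and $v\Gamma Q_d=0$.

Let $v\ne0$ satisfy $v\Psi=\lambda v$ with $|\lambda|=1$. The equation gives $v\Omega=0$, so $v_xF=\lambda v_x$ and $v_xQ_x=0$. Stabilizability forces $v_x=0$. Hence $\lambda=1$, $v\Gamma=v_d\ne0$ and $v_dQ_d=0$.

Suppose in addition that $w\Psi=w+v$. Then $wPv^*=(w+v)Pv^*$, so $vP=0$. Evaluating $wPw^*$ now gives $w\Omega=0$. As before, $w_x=0$, so $w\Psi=w\Phi=w$, a contradiction. The eigenvalue 1 is therefore semisimple, and $\Psi^t$ converges geometrically.

Since $v\Gamma\ne0$ for every such $v$, the pair $(\Psi,\Gamma)$ is stabilizable and $\Psi^\infty\Gamma$ maps onto $\mathcal E$. No such $v$ exists if $Q_d\succ0$. Finally, $\Psi x=x$ and $\bar Hx=0$ imply $\Phi x=x$ and $\mathbf Hx=0$, so $x=0$ by detectability. ∎

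Taking a single step and letting $t\to\infty$ in (6) gives, under Assumption 2,
$$
|\bar Cx|^2\le\kappa_1|\bar Hx|^2\qquad(x\in\mathcal E). \tag{8}
$$

### 7.2 Proof of Lemma 2

The matrix $h=\bar H\Gamma=\tilde R^{-1/2}HG$ is injective. Take $\Lambda=\Gamma h^\dagger+Y(I-hh^\dagger)$. Then $\Lambda h=\Gamma$ and $A=A_0-Y\bar HA_0$, where $A_0=(I-\Gamma h^\dagger\bar H)\Psi$.

A stabilizing $Y$ exists if $(A_0,\bar HA_0)$ is detectable. Otherwise there are $\mathbf x=(d,x)\ne0$, $|\lambda|\ge1$ and $a$ with $\mathbf H\mathbf x=0$ and $\Phi\mathbf x+\Gamma a=\lambda\mathbf x$. This gives $Fx+G(\lambda d)=\lambda x$ and $Hx=0$, contrary to Assumption 2.

Multiplying the recursion in (2) by $I-\Lambda\bar H$ gives (3). ∎

### 7.3 Proof of Theorem 1

Stack $\nu_1,\dots,\nu_k$ into a vector $\nu$ with mean $\theta(u)$. Then
$$
E_uf_k=E_0\big[f_k\exp(\theta^T\nu-|\theta|^2/2)\big].
$$
The derivative of this expression at $u=0$ is the map $u\mapsto E_uf_k^{\rm lin}$, where $f_k^{\rm lin}=E_0[f_k\nu^T]\nu$. Since $f_k^{\rm lin}$ is an orthogonal projection of $f_k$, we have $E_0|f_k^{\rm lin}|^2\le E_0|f_k|^2$.

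The bias hypothesis at $a=0$ gives $E_0f_k=0$. Apply the hypothesis to $\delta a$, divide by $\delta^2$ and let $\delta\to0$. By Fatou's lemma, the linear observer $f^{\rm lin}$ obeys the same bias bound.

Now draw the $u_k$ independently from $\mathcal N(0,\Delta)$. By superposition, the expected excess error of $f^{\rm lin}$ up to time $T$ is at most $\mathcal R_T(0)+T\operatorname{tr}\Delta\mathcal B$.

This random model is (1) with covariance $Q_d+\Delta$ and no steps. It is detectable and stabilizable, so its Kalman covariances converge to their steady-state value (Anderson and Moore, 1979, Chapter 4). The least long-run average error is therefore that of KF-DOB$(\Delta)$. By superposition again, its excess equals $V(\Delta)+\operatorname{tr}\Delta\mathcal B(\Delta)$. This proves (i).

For $\lambda<\lambda'$, write $(V,b)$ and $(V',b')$ for the two quantities in (ii). Part (i) gives
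$$
V+\lambda b\le V'+\lambda b',\qquad V'+\lambda'b'\le V+\lambda'b .
$$
Adding these yields $b'\le b$, and the first inequality then yields $V\le V'$. ∎

### 7.4 Proof of Theorem 2

Let $P_1$ have density $\mathcal L$ with respect to $P_0$. For a fixed vector $b$ and a weight $w\ge0$, pointwise minimization gives
$$
wE_0|f|^2+E_1|f-b|^2\ \ge\ |b|^2\,E_1\frac{w}{w+\mathcal L}. \tag{9}
$$
For a shift $\theta$ of a standard Gaussian vector, $\log\mathcal L\sim\mathcal N(|\theta|^2/2,|\theta|^2)$ under $P_1$.

**The prior.** Fix $\delta\in(0,1)$. Choose a pattern with at most $s$ steps, the first at time 1, and a horizon $t_0$ for which the ratio in (6) is $\kappa\ge\kappa_s-\delta$. Scale it so that the denominator equals $2(1-\delta)\log T_0$. By Lemma 1 there is a matrix $\Xi$ with $\Psi^\infty\Gamma\Xi=U$.

Divide time into $n_b$ blocks of length $2T_0$. The first half of a block contains $J=\lfloor T_0/t_0\rfloor$ consecutive windows of length $t_0$. Independently in each block, place the pattern in a uniformly chosen window $\iota$, and add $\Xi\psi$ to its first step, where $\psi\sim\mathcal N(0,I)$.

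To bound the expected cost of one block, reveal the steps of earlier blocks and subtract their effect. We count two disjoint contributions.

**Cost up to the end of window $\iota$.** Condition on $\psi$. Let $\theta$ and $b$ stack $\bar H\mu_k$ and $\bar C\mu_k$ over the $t_0$ times of the perturbed pattern. As $T_0\to\infty$,
$$
\frac{|\theta|^2}{\log T_0}\to2(1-\delta),\qquad\frac{|b|^2}{\log T_0}\to2(1-\delta)\kappa .
$$
Window $i$ precedes the pattern with probability $(J-i)/J$ and contains it with probability $1/J$. By causality and (9), this contribution is at least
$$
\frac{|b|^2}{J}\sum_{i=1}^JE_1\frac{J-i}{J-i+\mathcal L}.
$$
Here $\log\mathcal L/\log T_0\to1-\delta$ in probability, while $J-i\ge T_0^{1-\delta/2}$ for all but a vanishing fraction of the indices. The sum is thus $(1-o(1))J$. Fatou's lemma in $\psi$ gives a contribution of at least $(2(1-\delta)\kappa-o(1))\log T_0$.

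**Cost after window $\iota$.** Reveal $\iota$. What remains is a Gaussian regression on $\psi$, whose regressor at the $t$-th sample of the pattern is $\bar H\Psi^{t-1}\Gamma\Xi\to\bar HU$. The posterior covariance is therefore $(I+o(1))/t$ as $t\to\infty$.

The coefficient of $\psi$ in the target tends to $\bar CU$, so the Bayes risk at that sample is $(\rho+o(1))/t$. Summing over $t_0<t\le T_0$ gives $(\rho+o(1))\log T_0$.

Add the two contributions, sum over the blocks and take $\delta$ small. ∎

### 7.5 Proof of Theorem 3 and Corollary 1

**Part (i).** Theorem 4, proved independently below, gives the upper bound. Conversely, suppose that $(\varepsilon,B)$ is achieved. Apply Theorem 2 with $T_0=\lfloor1/\varepsilon\rfloor$, divide by $n_b$ and let $n_b\to\infty$. This gives
$$
2+Bs\ge(2\kappa_s+\rho-\eta)\log T_0 .
$$
Take for $s$ a maximizer $s_0$ in (6), let $\varepsilon\to0$, and then let $\eta\to0$.

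**Corollary 1.** For the upper bound, use Theorem 4 with $\varepsilon=s/T$. For the lower bound, use Theorem 2 with $s_0$ steps per block, $n_b=\lfloor s/s_0\rfloor$ and $T_0=\lfloor T/(2n_b)\rfloor$.

**Part (ii).** Suppose that $(\varepsilon,B)$ is achieved. Apply (9) with $w=1$ to the inputs $0$ and $u$, scaled so that $\|\bar H\mu\|_{[1,T]}\le1$. The expectation on the right of (9) is then at least an absolute positive constant. Since $\|u\|_0\le T$, (5) and homogeneity give a constant $c$ such that
$$
\|\bar C\mu\|_{[1,T]}^2\le cT\,\|\bar H\mu\|_{[1,T]}^2\qquad\text{for all }T,u. \tag{10}
$$
Taking real and imaginary parts extends (10) to complex $u$.

If $HGa=0$ with $a\ne0$, then $u_1=a$ gives $\bar H\mu_1=0$ and $\bar C\mu_1=C\Gamma a\ne0$. This contradicts (10).

Otherwise, $Fx+Gd=\lambda x$ and $Hx=0$ for some $|\lambda|\ge1$ and $(x,d)\ne0$. Detectability forces $d\ne0$. Put $\mathbf x=(d/\lambda,x)$ and $a=d-d/\lambda$. Then
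$$
\bar H\mathbf x=0,\qquad\Psi\mathbf x+\Gamma a=\lambda\mathbf x,\qquad\bar C\mathbf x=C\mathbf x\ne0 .
$$
Since $(\Psi,\Gamma)$ is stabilizable, $\Psi-\lambda I$ is invertible modulo the reachable subspace. Hence $\mathbf x$ is reachable, say at time $t_1$. Some input therefore gives $\mu_k=\lambda^{k-t_1}\mathbf x$ for all $k\ge t_1$, and $\bar H\mu_k=0$ at those times.

Superpose the delays of this input by $i=0,\dots,J-1$, with weights $(\lambda/|\lambda|)^i$. The total energy of $\bar H\mu$ is $O(J)$. For $k\ge t_1+J$ the phases agree, so $|\bar C\mu_k|\ge J|C\mathbf x|$. At $T=t_1+2J$, the left side of (10) is at least $J^3|C\mathbf x|^2$ and the right side is $O(J^2)$. This is a contradiction for large $J$. ∎

### 7.6 Proof of Theorem 4

Constants $c$ do not depend on $\eta,\varepsilon,T,u$, while constants $c_\eta$ may depend on $\eta$. Terms $o(1)$ refer to $\varepsilon\to0$ at fixed $\eta$, uniformly in $T$ and $u$.

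A *cycle* runs from just after one reset up to and including the next, or up to $T$. Let $n_c$ be the number of resets in $[0,T]$.

**Step 1: The error at a reset.** The noises $Z_k'=Z_k+\sqrt\eta\,\xi_k$ and $Z_k''=Z_k-\xi_k/\sqrt\eta$ are jointly Gaussian and uncorrelated, hence independent. By (3), $e_k=\mu_k-\check\mu_k$ satisfies
$$
e_k=Ae_{k-1}-\Lambda Z_k'',\qquad e_0=0 .
$$
Let $k_i$ be the reset times. Given the past at $k_i$, the time $k_{i+1}$ is independent of the later values of $Z''$. In a Euclidean norm $|\cdot|_A$ for which $A$ has norm at most $\alpha$,
$$
E\big[\,|e_{k_{i+1}}|_A^2\ \big|\ \text{past at }k_i,\ k_{i+1}\big]\le\alpha^2|e_{k_i}|_A^2+c_\eta .
$$
Multiplying by $1\{k_{i+1}\le T\}$ and summing gives
$$
E\sum_{k_i\le T}|e_{k_i}|^2\le c_\eta En_c. \tag{11}
$$
The total expected cost at the reset times is therefore at most $c_\eta En_c$.

**Step 2: Decomposition within a cycle.** Condition on the past at a reset, excluding the newly drawn $\omega$. Let $e$ be the error of the unbiased branch at that time, and count time from the reset, so that $N_k=N_0+k$. For $1\le k\le W$, define
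$$
\begin{aligned}
&\sigma_k=\Psi\sigma_{k-1}^++\Gamma u_k,&&\sigma_k^+=\sigma_k-M\bar H\sigma_k/N_k,&&\sigma_0^+=e,\\
&\zeta_k=Z_k'-\bar HU\omega_{k-1},&&\omega_k=\omega_{k-1}+(\bar HU)^T\zeta_k/N_k,&&\omega_0=\omega .
\end{aligned}
$$
The sequence $\sigma$ is conditionally deterministic. Since $\Psi U=U$, induction shows that, until the next reset is applied,
$$
r_k=\bar H\sigma_k+\zeta_k,\qquad\mu_k-\hat\mu_k=\sigma_k^+-U\omega_k .
$$

The variables $-\omega_k$ and $\zeta_k$ are the errors and innovations of an exact Kalman filter. That filter estimates a constant with prior covariance $(1+\eta)I/N_0$, observed through $\bar HU$ in the noise $Z'$. Consequently:

- the $\zeta_k$ are independent and centered Gaussian, with covariance at most $(1+\eta)(1+1/N_0)I\preceq(1+\eta)^2I$;
- $\omega_k\sim\mathcal N(0,(1+\eta)I/N_k)$ is independent of $\zeta_1,\dots,\zeta_k$.

Let $[1,t]$ be the cycle without its closing reset time. The event $\{k\le t\}$ depends only on $\zeta_1,\dots,\zeta_k$. The cross terms therefore vanish, and the expected cost on $[1,t]$ is at most
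$$
E\|\bar C\sigma^+\|_{[1,t]}^2+(1+\eta)\rho\sum_{k\le W}N_k^{-1}\ \le\ E\|\bar C\sigma^+\|_{[1,t]}^2+(\rho+c\eta)L. \tag{12}
$$

**Step 3: Two deterministic bounds.** Suppose that there is no step in $(i,k]$. Write $\sigma^{\rm e}=\Psi^\infty\sigma$ and $\sigma^{\rm s}=\sigma-\sigma^{\rm e}$. The matrix $M\bar H$ maps into $\mathcal E$ and is the identity on $\mathcal E$. Hence, for $i\le l<k$,
$$
\sigma_{l+1}^{\rm s}=\Psi\sigma_l^{\rm s},\qquad N_l\sigma_{l+1}^{\rm e}=N_{l-1}\sigma_l^{\rm e}-M\bar H\sigma_l^{\rm s}.
$$
Put $x=\sigma_i^{\rm e}-N_{i-1}^{-1}\sum_{l\ge0}M\bar H\Psi^l\sigma_i^{\rm s}\in\mathcal E$. Summing the recursion gives
$$
\sigma_k=\frac{N_{i-1}}{N_{k-1}}\,x+\delta_k,\qquad|x|\le c|\sigma_i|,\qquad|\delta_k|\le c\alpha^{k-i}|\sigma_i|. \tag{13}
$$
In particular $|\sigma_k|\le c|\sigma_i|$. Before the first step of a cycle, $|\sigma_k|\le c|e|$ and the total energy of $\sigma$ is at most $cN_0|e|^2$.

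For arbitrary steps, Lemma 2 gives $\sigma_k=A\sigma_{k-1}^++\Lambda\bar H\sigma_k$. Therefore
$$
|\sigma_k|\le c\alpha^k|e|+c\sum_{i=1}^k\alpha^{k-i}|\bar H\sigma_i|. \tag{14}
$$

**Step 4: Noise in the test.** The statistic $\mathcal T_{j,k}$ is the norm of an orthogonal projection. Its range consists of the sequences on $[j,k]$ that equal a fixed vector divided by $N_{i-1}$ for $i\ge j+\ell$. Let $Y_j=\max_{j\le k\le W}\mathcal T_{j,k}(\zeta)$. We claim that
$$
\Pr(Y_j^2>y)\le c_\eta L\exp\!\Big(-\frac{y}{2(1+\eta)^4}\Big). \tag{15}
$$

The denominator in (7) increases with $k$ and lies between $(W+N_0)^{-2}$ and $2$. Split the range $k\ge j+\ell$ into at most $c_\eta L$ intervals, on each of which it varies by a factor of at most $1+\eta$. On one interval, replace the denominator by its last value and call the result $\tilde{\mathcal T}_k^2$. Then $\mathcal T_{j,k}(\zeta)^2\le(1+\eta)\tilde{\mathcal T}_k^2$.

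The process $\exp\big(\tilde{\mathcal T}_k^2/(2(1+\eta)^3)\big)$ is a submartingale. Its final expectation is at most $c_\eta$, because the final $\tilde{\mathcal T}_k$ is the norm of a centered Gaussian vector of dimension $m(\ell+1)$ with covariance at most $(1+\eta)^2I$. The same moment bound covers $k<j+\ell$, where (7) is increasing in $k$. Doob's inequality and a union bound prove (15).

It follows that $EY_j^2\le c_\eta\log L$, and that
$$
\Pr\Big(\max_{j\le W}Y_j^2>\frac{\tau}{1+\eta}\Big)\le c_\eta WLe^{-(1+\eta)L}=o(1).
$$
Call a reset *false* if the test triggers it in a cycle containing no step. In such a cycle, $\mathcal T_{j,k}(r)\le Y_j+c\sqrt{N_0}\,|e|$. The conditional probability of a false reset is thus at most $o(1)+c_\eta N_0|e|^2/L$. By (11), the number $n_f$ of false resets has $En_f=o(1)En_c$.

Every cycle but the last contains a step, ends in a false reset, or has length $W$. With $\bar s=\|u\|_0+1+T/W$, we obtain $n_c\le\bar s+n_f$, and so
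$$
En_c\le2\bar s,\qquad En_f=o(1)\,\bar s. \tag{16}
$$

**Step 5: The bias of a group of steps.** Partition the steps in $[1,t]$ into groups, working backward. Open a group with the latest unassigned step. While the group has $s<q$ members, add the preceding step if it lies within $g_s$ of the earliest member. Close the group when this fails or when it has $q$ members. A group of $s$ steps spans at most $D_s$ time units.

Fix a group of $s$ steps with first step $j$. Let $I=[j,t']$ end just before the next group, or at $t$ if there is none. Split $I$ into a head $I_1=I\cap[j,j+D_s+g_0)$ and a tail $I_2=I\setminus I_1$. Define
$$
S_j=\|\sigma\|_{[j-\ell,\,j+\ell)\cap[1,t]},\qquad X_j^2=Y_j^2+\alpha^j|e|^2+\sum_{k\le t}\alpha^{|k-j|}|\zeta_k|^2 .
$$
No reset occurs in $[1,t]$, so any $\ell$ or fewer consecutive residuals there have norm at most $\sqrt\tau$. Insert $\bar H\sigma=r-\zeta$ into (14). The Minkowski and Cauchy–Schwarz inequalities give
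$$
S_j\le c\sqrt\tau+c_\eta X_j. \tag{17}
$$

*The tail.* Apply (13) with $i$ equal to the last step of the group. Since $|\sigma_i|\le S_j$ and $\alpha^{g_0}\le\eta$, we get $\|\delta\|_{I_2}\le c\eta S_j$. As $D_s+g_0\le\ell$, the sequence $\bar H\sigma$ on $I$ is within $c\eta S_j$ of the range of the projection defining $\mathcal T_{j,t'}$. The test does not fire at $t'$, so
$$
\|\bar H\sigma\|_I\le\mathcal T_{j,t'}(r-\zeta)+c\eta S_j\le\sqrt\tau+Y_j+c\eta S_j. \tag{18}
$$
Equations (8) and (13) also give
$$
\|\bar C\sigma\|_{I_2}\le\sqrt{\kappa_1}\,\|\bar H\sigma\|_{I_2}+c\eta S_j. \tag{19}
$$

*The head, when $s<q$.* Let $\mu^\circ$ be the response of (2) to the steps of this group alone. On $I_1$,
$$
\sigma_k-\mu_k^\circ=\Psi^{k-j+1}\sigma_{j-1}^+-\sum_{i=j}^{k-1}M\bar H\sigma_i/N_i .
$$
The powers of $\Psi$ are bounded, so
$$
\|\sigma-\mu^\circ\|_{I_1}\le c\sqrt{D_s+g_0}\,|\sigma_{j-1}^+|+c\ell S_j/N_0 .
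$$
Let $\chi=1$ for the earliest group of the cycle and $\chi=0$ otherwise. If $\chi=1$, then $|\sigma_{j-1}^+|\le c|e|$. If $\chi=0$, the interval $[j-g_s,j-1]$ lies in the cycle and contains no step. By (13), $|\sigma_{j-1}^+|\le c|\sigma_i|$ for every $i$ in that interval. Since $g_s\le\ell$, averaging gives $|\sigma_{j-1}^+|\le cS_j/\sqrt{g_s}$.

By the choice of $g_s$, and since $\ell/N_0\le\eta$ for small $\varepsilon$, we obtain $\|\sigma-\mu^\circ\|_{I_1}\le c\eta S_j+c_\eta\chi|e|$. Apply the definition of $\kappa_s$ to $\mu^\circ$ and use $\sup_s\kappa_s\le c$. This gives
$$
\|\bar C\sigma\|_{I_1}\le\sqrt{\kappa_s}\,\|\bar H\sigma\|_{I_1}+c\eta S_j+c_\eta\chi|e|. \tag{20}
$$

*The whole group.* We have $\kappa_1\le\kappa_s$ and $|\bar C(\sigma_k^+-\sigma_k)|\le c|\bar H\sigma_k|/N_0$. For $s<q$, (17)–(20) therefore yield
$$
\|\bar C\sigma^+\|_I\le(\sqrt{\kappa_s}+c\eta)\sqrt\tau+c_\eta(X_j+\chi|e|).
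$$
For $s=q$, bound the head by $cS_j$. Then (17)–(19) yield $\|\bar C\sigma^+\|_I\le c\sqrt\tau+c_\eta X_j$.

Square these bounds using $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$. Use $2\kappa_s+\rho\le\gamma^*s$ in the first case and $\eta q\ge1$ in the second. In both cases,
$$
\|\bar C\sigma^+\|_I^2+\rho L\le(\gamma^*+c\eta)\,sL+c_\eta\big(X_j^2+\chi|e|^2\big). \tag{21}
$$

**Step 6: Summation over cycles.** The term $\rho L$ in (12) is covered by (21) if the cycle has a group. If the only step of the cycle is at its closing reset, the term is covered by that step, because $\rho\le\gamma^*$. At most $n_f+T/W+1$ cycles remain. The bias before the first step of a cycle is at most $cN_0|e|^2$.

Adding these contributions and the cost at the reset times gives
$$
\begin{aligned}
\mathcal R_T(u)\le{}&(\gamma^*+c\eta)L\|u\|_0+\rho L\,(En_f+T/W+1)+(c\eta L+c_\eta)En_c\\
&+c_\eta N_0\,E\sum_{k_i\le T}|e_{k_i}|^2+c_\eta E\sum_jX_j^2 ,
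\end{aligned}
$$
where the last sum runs over all steps that are not reset times.

Within a cycle, the event that no reset precedes time $j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. It is therefore independent of $Y_j$ and of $\zeta_j$. Each step thus contributes at most $c_\eta\log L$ through $Y_j^2$. Likewise, at every fixed absolute time, the residual noise of the running cycle has second moment at most $c$. Summing the geometric weights and using (11) gives
$$
E\sum_jX_j^2\le c_\eta\big(\|u\|_0\log L+En_c\big).
$$

Finally use (11), (16), $N_0=o(L)$ and $\rho\le\gamma^*$ to obtain
$$
\mathcal R_T(u)\le(\gamma^*+c\eta+o(1))\,L\,\big(\|u\|_0+1+T/W\big).
$$
Since $L/W\le\varepsilon/L$, the coefficient of $T$ is at most $\varepsilon$ for small $\varepsilon$. Absorbing the $o(1)$ term into $c\eta$ gives (5). ∎
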